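# Relaxation Time versus Commute Time in Distributed Aggregative Optimization with Coupled Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks what agents gain by exchanging their dual variables before projection, rather than after it, in distributed aggregative optimization with coupled affine inequality constraints. The first choice gives the algorithm of Du and Meng, and the second gives the conventional primal-dual update. Both are shown to converge globally at a linear rate. Their best achievable convergence times are determined on every network, up to factors independent of the network. These times are $t_{\rm rel}$ and $t_{\rm rel}+\sqrt{t_{\rm com}}$, respectively, where $t_{\rm rel}$ is the inverse spectral gap and $t_{\rm com}$ is the largest commute time of the associated random walk. On expanders with $N$ agents, this is a constant against $\sqrt N$. The earlier guarantee for the first algorithm was of order $t_{\rm rel}^4$. A $\sqrt{t_{\rm com}}$ lower bound is also proved for a class of methods that allows momentum and time-varying stepsizes.

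## I. Introduction

In distributed aggregative optimization, introduced by Li, Xie and Hong [1], agents minimize a sum of costs, each depending on a private decision and on an average of functions of all decisions. Du and Meng [2] added coupled affine inequality constraints, which model shared resources, and proposed a linearly convergent primal-dual algorithm.

The usual treatment of such constraints gives each agent a copy of the multiplier. The agent projects its copy onto the nonnegative orthant and sends the resulting price to its neighbors; see, e.g., [3], [4]. In composite consensus optimization, the corresponding method is PG-EXTRA [5]. Linear convergence of methods of this kind is known for piecewise linear-quadratic problems, with rates depending on an error-bound constant [6]. Alghunaim, Yuan and Sayed [7] obtained a global linear rate by exchanging the variable *before* the proximal step. Meng and Li [8] brought this device to games with coupled inequalities, and [2] brought it to aggregative optimization. All three papers regard it as a key to linear convergence.

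Among related results, [9] proves a linear rate for aggregative games whose coupling matrix has full row rank. For separable, locally strongly convex costs, optimal complexities under equality constraints are given in [10], and accelerated double-loop methods in [11]. The explicit bounds in [2], [7], [8], [10], [11] describe the network through its spectrum.

To our knowledge, it has not been determined whether exchanging the unprojected variable improves the algorithm or only simplifies its analysis. We show that the two choices are governed by different network parameters. The contributions are as follows.

- i) The algorithm of [2] has best convergence time $\Theta(t_{\rm rel})$. The stepsize conditions of [2] give no better than order $t_{\rm rel}^4$. Moreover, only the whole constraint matrix needs full row rank, rather than each agent's block.
- ii) The conventional update also converges globally and linearly, uniformly in the right-hand side and without strict complementarity. Its best convergence time is $\Theta(t_{\rm rel}+\sqrt{t_{\rm com}})$ on every network, which is $\Omega(\sqrt N)$ even with exact averaging.
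- iii) Stable linear methods that exchange only prices can stall for $\Omega(\sqrt{t_{\rm com}})$ iterations, whatever their memory and stepsize schedule.

The lower bounds use the smallest eigenvalue of a grounded Laplacian, familiar from leader-follower consensus [12]. Here the grounded node is created by the projection. The upper bound in ii) borrows the odometer function of the divisible sandpile [13].

Section II states the problem and Section III gives the results. Section IV works out examples, and Section V concludes. The lemmas are proved in the appendices.

*Notations:* Norms are Euclidean, $\|u\|_Q^2=u^\top Qu$, and $Q^\dagger$ is the pseudoinverse. Vector inequalities and $[u]_+=\max\{u,0\}$ are entrywise. The $e_i$ are the standard basis vectors, and $J=\mathbf 1\mathbf 1^\top/N$. An $N\times N$ matrix acts blockwise on stacked vectors, so Kronecker products are omitted. For $u\in\mathbb R^{Nm}$, the vector $u^j\in\mathbb R^N$ collects the $j$-th entries of the $N$ blocks.

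## II. PROBLEM FORMULATION

A network of $N\ge2$ agents is to solve
$$
\min_x\ f(x)=\sum_{i=1}^N f_i\Big(x_i,\frac1N\sum_{l=1}^Nh_l(x_l)\Big)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i\le\sum_{i=1}^Nb_i. \tag{1}
$$
Agent $i$ holds $x_i\in\mathbb R^{d_i}$, $f_i$, $h_i:\mathbb R^{d_i}\to\mathbb R^n$, $A_i\in\mathbb R^{m\times d_i}$ and $b_i\in\mathbb R^m$. Let $x$, $b$, $h(x)$, $\nabla_1f(x,z)$ and $\nabla_2f(x,z)$ stack the $x_i$, the $b_i$, the $h_i(x_i)$ and the two partial gradients of $f_i(x_i,z_i)$. Put $\Lambda=\operatorname{diag}\{A_i\}$, $\nabla h(x)=\operatorname{diag}\{\nabla h_i(x_i)\}$ and
$$
G(x,z)=\nabla_1f(x,z)+\nabla h(x)J\nabla_2f(x,z).
$$

**Assumption 1.** There are positive constants $\nu,L_1,L_2,L_3,a,\sigma$ such that:

- i) $f$ is differentiable and $\nu$-strongly convex;
- ii) $\|G(x,z)-G(x',z')\|\le L_1(\|x-x'\|+\|z-z'\|)$;
- iii) $\nabla_2f$ satisfies the same inequality with constant $L_2$;
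- iv) each $h_i$ is differentiable and $\|\nabla h_i\|\le L_3$;
- v) $\|A_i\|\le a$ for all $i$, and $\frac1N\sum_iA_iA_i^\top\succeq\sigma^2I$.

Items i)–iv) are those of [2], and they allow nonconvex $f_i$. Item v) weakens its rank condition. We write $X\lesssim Y$ if $X\le KY$ with $K$ depending only on these six constants, and $X\asymp Y$ if also $Y\lesssim X$. The constants $c,c_0,K_0,\dots$ below have the same dependence.

Since $\nabla f(x)=G(x,Jh(x))$, the gradient is Lipschitz with constant $L=L_1(1+L_3)$. Problem (1) has a unique KKT pair $(x^*,\lambda^*)$, and we identify $\lambda^*\ge0$ with $\mathbf 1\otimes\lambda^*$. With $r=\Lambda x^*-b$,
$$
\nabla f(x^*)+\Lambda^\top\lambda^*=0,\qquad \mathbf 1^\top r^j\le0,\qquad \lambda_j^*\,\mathbf 1^\top r^j=0\quad(1\le j\le m). \tag{2}
$$

**Assumption 2.** The weight matrix $W$ is symmetric, nonnegative and doubly stochastic. Its graph is connected, and its smallest eigenvalue lies in $[0,1/2]$.

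The last condition is a normalization and can always be met by rescaling $I-W$. Let $\rho=\|W-J\|$, $\delta=1-\rho$, $C=(I-W)/2$ and $B=C^{1/2}$. The nonzero eigenvalues of $C$ lie in $[\delta/2,1/2]$, and $\|C\|\ge1/4$. Define
$$
t_{\rm rel}=\frac1\delta,\qquad t_{\rm com}=N\max_{i,l}\,(e_i-e_l)^\top C^\dagger(e_i-e_l). \tag{3}
$$
By [14], $t_{\rm com}$ is the largest expected round-trip time between two nodes for the random walk $I-C$. The proofs use only (3). Note that $t_{\rm com}\ge4N$ on every network.

**Lemma 1.** Under Assumption 2, the following hold.

- i) For $u\in\mathbb R^N$, $\|(I-J)u\|^2\le2t_{\rm rel}\|Bu\|^2$ and $\max_iu_i-\min_iu_i\le\sqrt{t_{\rm com}/N}\,\|Bu\|$.
- ii) There are a node $o$, a unit vector $\psi\ge0$ with $\psi_o=0$, and a number $0<\eta\le\min\{1/2,4/t_{\rm com}\}$ such that $(C\psi)_i=\eta\psi_i$ for all $i\ne o$.

*Proof.* See Appendix A.

## III. MAIN RESULTS

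Assumptions 1 and 2 hold throughout. For stepsizes $\alpha,\beta,\gamma>0$, consider
$$
\begin{aligned}
x_{k+1}&=x_k-\alpha\big(\nabla_1f(x_k,z_k)+\nabla h(x_k)\mu_k+\Lambda^\top\lambda_k\big),\\
z_{k+1}&=Wz_k+h(x_{k+1})-h(x_k),\\
\mu_{k+1}&=W\mu_k+\nabla_2f(x_{k+1},z_{k+1})-\nabla_2f(x_k,z_k),\\
v_{k+1}&=(I-C)\lambda_k+\beta(\Lambda x_{k+1}-b)+By_k,\\
\lambda_{k+1}&=[v_{k+1}]_+,\\
y_{k+1}&=\begin{cases}y_k-\gamma Bv_{k+1}&\text{(scheme V)},\\ y_k-\gamma B\lambda_{k+1}&\text{(scheme P)}.\end{cases}
\end{aligned} \tag{4}
$$
Here $x_0$ and $\lambda_0\ge0$ are arbitrary, $z_0=h(x_0)$, $\mu_0=\nabla_2f(x_0,z_0)$ and $y_0=0$.

Scheme V is the iteration of [2]. Scheme P is its conventional counterpart, whose only dual message is the price $\lambda_{i,k}$. Both become distributed when agent $i$ stores $(By_k)_i$, and both then send $2n+m$ numbers per agent and iteration.

By induction,
$$
Jz_k=Jh(x_k),\quad J\mu_k=J\nabla_2f(x_k,z_k),\quad y_k\in\operatorname{range}B,\quad\lambda_k\ge0. \tag{5}
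$$
Lemmas 2–6 use nothing about the initial state except (5), so they may be applied from any iteration onward.

The stationary values of $y$ that we use are
$$
\begin{aligned}
Y_{\rm V}&=\{y\in\operatorname{range}B:\ By+\beta r=\beta Jr\},\\
Y_{\rm P}&=\{y\in\operatorname{range}B:\ By+\beta r\le0\}.
\end{aligned} \tag{6}
$$
The set $Y_{\rm V}$ is a single point, which lies in $Y_{\rm P}$ by (2). Write $Y$ for the set of the scheme under discussion. For $y^*\in Y$, put $v^*=\lambda^*+By^*+\beta r$. If $\lambda_j^*>0$, then $(By^*+\beta r)^j$ is nonpositive with zero sum, so it vanishes. Hence $[v^*]_+=\lambda^*$. In scheme V, also $Bv^*=0$.

Let tildes denote differences from $(x^*,\lambda^*,v^*,y^*)$. Set $\xi_k=\Lambda\tilde x_{k+1}$, and define the gradient error
$$
\varepsilon_k=\nabla_1f(x_k,z_k)+\nabla h(x_k)\mu_k-\nabla f(x_k).
$$
Then
$$
x_{k+1}-x_k=-\alpha\big(\nabla f(x_k)-\nabla f(x^*)+\varepsilon_k+\Lambda^\top\tilde\lambda_k\big), \tag{7}
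$$
$$
\tilde v_{k+1}=(I-C)\tilde\lambda_k+\beta\xi_k+B\tilde y_k, \tag{8}
$$
and the last line of (4) holds with tildes on all variables.

The next two lemmas treat the trackers and the dual variables.

**Lemma 2.** There is a function $Z_k$ of the current state, with $0\le Z_k\lesssim t_{\rm rel}(\|(I-J)z_k\|^2+\|(I-J)\mu_k\|^2)$, such that
$$
Z_{k+1}\le(1-\delta/2)Z_k-\|\varepsilon_k\|^2+K_1\delta^{-2}\|x_{k+1}-x_k\|^2. \tag{9}
$$

*Proof.* See Appendix B.

**Lemma 3.** Let $\gamma\le1/2$ and $E_k^j=\|\tilde\lambda_k^j\|_{I-C}^2+\|\tilde y_k^j\|^2/\gamma$. Put $\chi=1$ for scheme V and $\chi=0$ for scheme P. Then
$$
E_{k+1}^j\le E_k^j-\tfrac14\|B\tilde\lambda_k^j\|^2-\chi\|B\tilde y_k^j\|^2+2\beta\langle\xi_k^j,\tilde\lambda_k^j\rangle+3\beta^2\|\xi_k^j\|^2. \tag{10}
$$

*Proof.* See Appendix C.

Define the energy and its dissipation by
$$
\begin{aligned}
\Phi_k&=\frac\beta\alpha\|\tilde x_k\|^2+\sum_jE_k^j+\frac{5\beta}\nu Z_k,\\
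D_k&=\beta\big(\|\tilde x_k\|^2+\|\tilde x_{k+1}\|^2+\|\varepsilon_k\|^2+\delta Z_k\big)+\|B\tilde\lambda_k\|^2+\chi\|B\tilde y_k\|^2.
\end{aligned} \tag{11}
$$
Contraction will be proved over a window of $T$ iterations.

**Lemma 4.** There is $c_0\in(0,1]$ with the following property. Suppose that
$$
\beta\le\alpha\le c_0\delta,\quad\gamma\le\tfrac12,\quad\text{and either }\ \alpha\le c_0\delta^2\ \text{ or }\ \alpha^2\beta T\le c_0\delta^2. \tag{12}
$$
Then, for every $y^*\in Y$, one has $\Phi_l\le2\Phi_k$ for $0\le k\le l\le T$, and $\sum_{k<T}D_k\lesssim\Phi_0$.

*Proof.* See Appendix D.

The dissipation does not contain the average multiplier error. In scheme P it does not contain the error in $y$ either. These two gaps are filled next.

**Lemma 5.** If (12) holds and $\beta T\ge4$, then
$$
\sum_{k\le T}\|\tilde\lambda_k\|^2\lesssim T(\beta T)^{-1/4}\Phi_0 .
$$

*Proof.* See Appendix E.

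**Lemma 6.** If (12) holds and $\beta T\ge4$, then scheme P satisfies
$$
\frac1\gamma\sum_{k<T}\operatorname{dist}^2(y_k,Y_{\rm P})\lesssim\sum_{k\le T}\|\tilde\lambda_k\|^2+\Big(\frac1\gamma+\sqrt{\frac{\beta T\,t_{\rm com}}\gamma}\Big)\Phi_0 .
$$

*Proof.* See Appendix F.

Let $\Psi_k=\min_{y^*\in Y}\Phi_k$, and let $\tau$ denote the appropriate one of
$$
\tau_{\rm V}=\frac1\beta+\frac{t_{\rm rel}}\gamma,\qquad\tau_{\rm P}=\frac1\beta+\frac1\gamma+\frac{\beta\,t_{\rm com}}\gamma. \tag{13}
$$

**Theorem 1.** There are constants $c\in(0,1]$ and $K_0$ such that, for either scheme, the conditions
$$
\beta\le\alpha\le c\,\delta\max\{\delta,(\beta\tau)^{-1/2}\},\qquad\gamma\le\tfrac12 \tag{14}
$$
imply
$$
\Psi_k\le4\cdot2^{-k/T}\Psi_0\quad\text{for all }k\ge0,\qquad T=\lceil K_0\tau\rceil. \tag{15}
$$

*Proof.* First let $T\ge4\tau$ be any integer for which (12) holds. Applying Lemma 4 with the $y^*$ nearest to $y_k$ gives $\Psi_l\le2\Psi_k$ for $k\le l\le T$. Hence $T\Psi_T\le2\sum_{k<T}\Psi_k$.

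Now take $y^*$ nearest to $y_0$, so that $\Phi_0=\Psi_0$. By Lemma 4, the terms in $\tilde x_k$ and $Z_k$ contribute $\lesssim(1/\alpha+1/\delta)\Psi_0\lesssim\tau\Psi_0$ to $\sum_{k<T}\Psi_k$. Lemma 5 bounds the terms in $\tilde\lambda_k$. In scheme P, Lemma 6 bounds the terms in $y_k$. In scheme V, Lemmas 1 and 4 give
$$
\frac1\gamma\sum_{k<T}\|\tilde y_k\|^2\le\frac{2t_{\rm rel}}\gamma\sum_{k<T}\|B\tilde y_k\|^2\lesssim\tau_{\rm V}\Psi_0 .
$$
Since $\tau/T\le1$, in both schemes
$$
\Psi_T\le K_2(\tau/T)^{1/4}\Psi_0 .
$$

Choose $K_0=\max\{4,(2K_2)^4\}$, and then $c=\min\{c_0,\sqrt{c_0/(2K_0)}\}$. As $\beta\tau\ge1$ and $T=\lceil K_0\tau\rceil\le2K_0\tau$, condition (14) implies (12). Thus $\Psi$ is at least halved over each window and at most doubled inside it. This proves (15). ∎

To state the converse, let
$$
R_0=\|\tilde x_0\|+\|\tilde\lambda_0\|+\|r\|+\|(I-J)z_0\|+\|(I-J)\mu_0\|.
$$
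Fix $W$, the stepsizes and the six constants of Assumption 1. The *convergence time* $\mathcal T_{\rm V}$ or $\mathcal T_{\rm P}$ is the infimum of all real $T\ge1$ for which there is a finite $K'$ with
$$
\|\tilde x_k\|\le K'R_0(1-1/T)^k \tag{16}
$$
for every admissible problem, initial point and $k$. The factor $K'$ may depend on $W$ and on the stepsizes. If no such $T$ exists, the time is infinite.

From now on let $\nu,\sigma\le1\le L_1,L_2,a$, so that the class contains the quadratic problems used below.

**Theorem 2.** For every $W$ and all $\alpha,\beta,\gamma>0$,
$$
\mathcal T_{\rm V}\ge t_{\rm rel},\qquad
\mathcal T_{\rm P}\ge\max\Big\{t_{\rm rel},\ \frac1{2\beta},\ \frac1{8\gamma},\ \frac{\beta\,t_{\rm com}}{64\gamma},\ \frac{\sqrt{t_{\rm com}}}{46}\Big\}.
$$

*Proof.* Let $T$ satisfy (16).

*Step 1: the tracker.* Take $u\ne0$ with $Wu=\rho u$ and $\mathbf 1^\top u=0$. Let $x_i=(x_i',x_i'')\in\mathbb R^2$, $f_i(x_i,z)=\frac12\|x_i\|^2-x_i'z$, $h_i\equiv u_i$, $A_i=(0,1)$ and $b=0$. Then $x^*=0$. Starting from $x_0=0$ and $\lambda_0=0$, both schemes give $z_k=\rho^ku$ and
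$$
x_{k+1}'-(1-\alpha)x_k'=\alpha\rho^ku.
$$
Therefore $1-1/T\ge\rho$, that is, $T\ge t_{\rm rel}$. The remaining steps concern scheme P.

*Step 2: an active constraint.* Take scalar decisions with $f_i=\frac12(x_i-\lambda^*)^2$, $h_i\equiv0$ and $A_i=1$, where $\lambda^*\ge0$ is a parameter. Define
$$
F_\omega(s)=(\alpha-s)\Big(\omega-s-\frac{\gamma\omega(1-s)}s\Big)+\alpha\beta(1-s). \tag{17}
$$
Let $Cu=\omega u$ with $u\ne0$ real. Let $s\ne0$ be a complex root of $F_\omega$, and put $\zeta=1-s$. Substitution shows that the real parts of
$$
x_k=-\alpha\zeta^ku,\qquad\lambda_k-\lambda^*=(\alpha-s)\zeta^ku,\qquad By_k-\beta b=\frac{\gamma\omega(\alpha-s)}s\zeta^{k+1}u \tag{18}
$$
solve scheme P with the projection removed. Here $b$ is defined by the last identity at $k=0$.

Since $\omega\mathbf 1^\top u=0$, we have $\mathbf 1^\top b=0$, so $(0,\lambda^*)$ is the KKT pair. The quantity $R_0$ does not depend on $\lambda^*$. On any finite horizon, a large $\lambda^*$ keeps the projection inactive. Hence (16) gives $|\operatorname{Re}\zeta^k|=O((1-1/T)^k)$, and so $|\zeta|\le1-1/T$. In particular, every such root satisfies
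$$
|1-s|<1,\qquad T\ge1/|s|.
$$

Consider $F_0(s)=s^2-\alpha(1+\beta)s+\alpha\beta$. If its roots are real, the smaller one lies in $(0,2\beta]$. Otherwise $\alpha<4\beta$, and $|s|=\sqrt{\alpha\beta}<2\beta$. Thus $T\ge1/(2\beta)$.

Each $F_\omega(s)$ tends to $+\infty$ as $s\to+\infty$, and no root exceeds $2$. Hence $F_\omega(2)\ge0$ for every eigenvalue $\omega$. Taking $\omega=0$ gives $\alpha<2$. For $\omega=\|C\|\ge1/4$, the identity
$$
F_\omega(2)=(\alpha-2)(\omega-2+\gamma\omega/2)-\alpha\beta
$$
then gives $\gamma<16$.

*Step 3: small real roots.* Suppose $\omega>0$, $0<s_0\le1/2$ and
$$
\omega-s_0+(1-s_0)(\beta-\gamma\omega/s_0)\ge0. \tag{19}
$$
Then $F_\omega$ has a root $s\in(0,s_0]$ with $s<\alpha$. Indeed, $F_\omega(0+)=-\infty$. If $\alpha\le s_0$, then $F_\omega(\alpha)>0$. If $\alpha>s_0$, then $F_\omega(s_0)$ is at least $\alpha-s_0$ times the left side of (19).

When $\gamma\le\delta/8$, condition (19) holds for the eigenvalue $\omega=\delta/2$ and $s_0=2\gamma$, so $T\ge1/(2\gamma)$. When $\gamma>\delta/8$, Step 1 gives $T\ge1/(8\gamma)$.

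*Step 4: one agent holds all the spare resource.* Take $o,\psi,\eta$ from Lemma 1, and put $s_0=2\gamma\eta/\beta$. If $s_0>\min\{\beta/4,1/2\}$, then $1/s_0<\max\{4/\beta,2\}\le8T$.

Otherwise (19) holds with $\omega=\eta$. Let $s$ be the root given by Step 3, and use the costs of Step 2 with $\lambda^*=0$. Define $x_k$, $\lambda_k$ and the $b_i$ with $i\ne o$ by (18), with $(\omega,u)=(\eta,\psi)$. Define $By_k=-\gamma\sum_{l=1}^kC\lambda_l$.

Since $s<\alpha$ and $\psi\ge0$, we have $\lambda_k\ge0$. So (4) holds at every $i\ne o$, projection included. At $o$, the decision and the price are zero, and $v_{o,k+1}+\beta b_o$ is bounded independently of $k$ and $b_o$. For large $b_o$, we therefore have $v_{o,k+1}\le0$ for all $k$, and $\mathbf 1^\top b>0$. We have constructed a trajectory of scheme P with $x^*=0$ and $\|x_k\|=\alpha(1-s)^k$. Hence $T\ge1/s_0$.

In both cases $T\ge1/(8s_0)\ge\beta t_{\rm com}/(64\gamma)$. Multiplying by $T\ge1/(2\beta)$ and using $\gamma<16$ gives $T^2\ge t_{\rm com}/2048$. ∎

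**Corollary 1.** On every network,
$$
\inf_{\alpha,\beta,\gamma}\mathcal T_{\rm V}\asymp t_{\rm rel},\qquad
\inf_{\alpha,\beta,\gamma}\mathcal T_{\rm P}\asymp t_{\rm rel}+\sqrt{t_{\rm com}} .
$$
Let $t$ denote the corresponding right side. The choice $\alpha=\beta=c/(3t)$, $\gamma=1/2$ gives
$$
\|\tilde x_k\|^2+\|\tilde\lambda_k\|^2\lesssim2^{-k/T}R_0^2\quad\text{with }T\lesssim t.
$$
Moreover, $\mathcal T_{\rm P}\asymp\tau_{\rm P}$ for all stepsizes satisfying (14).

*Proof.* The point of $Y_{\rm V}$ has squared norm at most $2\beta^2t_{\rm rel}\|r\|^2$. Together with Lemma 2 and $\beta\le\delta$, this gives $\Psi_0\lesssim(1+\beta/\gamma)R_0^2$. Thus (14) implies $\mathcal T\lesssim\tau$. For the stated stepsizes, $\beta\tau\le2$, so (14) holds and $\tau\lesssim t$. The lower bounds are those of Theorem 2. ∎

**Remark 1.** The conditions $\kappa_1<1$ and $\kappa_2<1$ in [2, Theorem 1] force $\alpha/\gamma\lesssim\delta^2$ and $\gamma\lesssim\delta^2$. The contraction factor stated there is at least $1-\alpha\nu/2$, which corresponds to a time of order at least $t_{\rm rel}^4$.

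**Remark 2.** For scheme V, the proof of Theorem 1 uses only that $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and the other eigenvalues lie in $[0,1)$. As in [15], one may replace $W$ by a polynomial in $W$ of degree $O(\sqrt{t_{\rm rel}})$ whose other eigenvalues lie in $[0,1/2]$. Each digit of accuracy then costs $O(1)$ gradient evaluations and $O(\sqrt{t_{\rm rel}})$ communication rounds. Scheme P needs $\Omega(\sqrt N)$ iterations per digit even when $W=J$.

**Remark 3.** The term $t_{\rm rel}$ in the time of scheme P disappears if $h_i\equiv0$ and $A_iA_i^\top\succeq\sigma^2I$ for all $i$. In that case $\varepsilon_k=0$, and (9) holds with $Z_k=0$ and $K_1=0$. For $\alpha=1/(2L)$ and small $\beta$, inequality (21) below gives the conclusions of Lemma 4, together with $\sum_k\|x_{k+1}-x_k\|^2\lesssim\Phi_0/\beta$. Then (7) gives $\sum_k\|\tilde\lambda_k\|^2\lesssim\Phi_0/\beta$, which replaces Lemma 5. The remaining arguments give $\mathcal T_{\rm P}\lesssim\sqrt{t_{\rm com}}$ for $\gamma=1/2$ and $\beta$ a small multiple of $t_{\rm com}^{-1/2}$. The last bound of Theorem 2 used only problems of this kind. So the best time on this subclass is $\Theta(\sqrt{t_{\rm com}})$ on every network.

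The obstruction extends beyond scheme P. On the test problems $f_i=x_i^2/2$, $A_i=1$, call a method a *linear price method* if
$$
\lambda_{k+1}=\Big[-\beta_kb+g_kx_0+\sum_{l=0}^k(g_{kl}I+g_{kl}'C)\lambda_l\Big]_+,\qquad\beta_k>0. \tag{20}
$$
The real coefficients may depend on $W$, but not on $b$ or the initial point. This form arises when all agents run the same linear recursion, of any memory, and send only their prices. Define the response polynomials
$$
P_0=1,\qquad P_{k+1}(\omega)=\beta_k-g_k+\sum_{l\le k}(g_{kl}+g_{kl}'\omega)P_l(\omega).
$$
If the projection is removed, $Cu=\omega u$ and $\lambda_0=-x_0=-b=u$, then $\lambda_k=P_k(\omega)u$.

Call the method *$\Gamma$-stable* if $P_k(0)=1$ and $|P_k|\le\Gamma$ on $[0,1/2]$ for all $k$. The first condition says that an isolated agent started at its solution stays there. The second bounds the response on all networks. For example, the iteration with $P_k=(1-\gamma\omega)^k$, $\gamma\le2$, and its Chebyshev acceleration are both $1$-stable.

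**Theorem 3.** For every $W$ and every $\Gamma$-stable linear price method, there are a test problem with $\lambda^*=0$ and an initial point with $\|\lambda_0\|=1$ such that
$$
\|\lambda_k\|\ge\tfrac12\quad\text{for all }k\le\sqrt{t_{\rm com}/(32\Gamma)} .
$$

*Proof.* Markov's inequality [16] states that a polynomial of degree at most $k$, bounded by $\Gamma$ on an interval of length $\ell$, has derivative bounded by $2k^2\Gamma/\ell$ there. Take $o,\psi,\eta$ from Lemma 1. Since $\deg P_k\le k$, we have $P_k(\eta)\ge1-4\Gamma k^2\eta\ge1/2$ in the stated range.

Set $\lambda_0=\psi$, $x_0=-\psi$, and $b_i=-\psi_i$ for $i\ne o$. If $\lambda_l=P_l(\eta)\psi$ for $l\le k$, then the bracket in (20) equals $P_{k+1}(\eta)\psi_i$ at every $i\ne o$. A sufficiently large $b_o$ makes the bracket nonpositive at $o$ throughout the finite range, and makes $\mathbf 1^\top b>0$. Then $\lambda^*=0$, and $\lambda_k=P_k(\eta)\psi$ by induction. ∎

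## IV. EXAMPLES

Consider exact averaging, $W=J$, for which $t_{\rm rel}=1$ and $t_{\rm com}=4N$. Here $\psi$ is constant away from $o$, and $\eta=1/(2N)$. The problem in Step 4 has one supplier with spare capacity and $N-1$ identical consumers. For fixed stepsizes and $N\to\infty$, (17) shows that the error of scheme P decays with factor
$$
1-(1+o(1))\frac{\gamma}{2\beta N}.
$$
The supplier's price is zero however much capacity it has, and each consumer gives that price a weight of order $1/N$. In scheme V, the supplier sends a negative number that reflects the size of its surplus. For fixed admissible stepsizes, the rate of scheme V is then independent of $N$.

The table applies Corollary 1 to lazy random walk weights on standard graphs. All entries are orders of magnitude; see [17] for $t_{\rm rel}$ and $t_{\rm com}$.

| Graph | $t_{\rm com}$ | Best $\mathcal T_{\rm V}\asymp t_{\rm rel}$ | Best $\mathcal T_{\rm P}$ |
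|---|---|---|---|
| Complete graph, regular expander | $N$ | $1$ | $\sqrt N$ |
| Hypercube | $N$ | $\log N$ | $\sqrt N$ |
| Torus of fixed dimension $q\ge5$ | $N$ | $N^{2/q}$ | $\sqrt N$ |
| Torus of dimension $q=3,4$ | $N$ | $N^{2/q}$ | $N^{2/q}$ |
| Torus of dimension $2$ | $N\log N$ | $N$ | $N$ |
| Ring | $N^2$ | $N^2$ | $N^2$ |

## V. CONCLUSION

Exchanging the dual variable before projection is not needed for linear convergence under coupled affine inequality constraints. Its effect is to remove the term $\sqrt{t_{\rm com}}$ from the best worst-case convergence time, which matters most on well-connected networks. The bounds are tight in the network, but their dependence on the constants of Assumption 1 has not been optimized. Determining that dependence, and treating directed networks, are left open.

## Appendix A: Proof of Lemma 1

The first inequality in i) follows from the spectrum of $C$. The second follows from $u_i-u_l=\langle B^\dagger(e_i-e_l),Bu\rangle$.

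For ii), let $(i,l)$ attain the maximum in (3). Put $R=t_{\rm com}/N$ and $u=C^\dagger(e_i-e_l)$. Then $u_i-u_l=u^\top Cu=R$, and
$$
\|u-u_i\mathbf 1\|+\|u-u_l\mathbf 1\|\ge\sqrt N R.
$$
So for some $o\in\{i,l\}$, the vector $u-u_o\mathbf 1$ vanishes at $o$ and has Rayleigh quotient at most $4/(NR)=4/t_{\rm com}$.

Let $\psi$ minimize $\psi^\top C\psi$ over unit vectors vanishing at $o$, and let $\eta$ be the minimum. The off-diagonal entries of $C$ are nonpositive, so we may replace $\psi$ by $|\psi|$. The optimality condition is $(C\psi)_i=\eta\psi_i$ for $i\ne o$. Finally, $0<\eta\le1/2$, because $\psi$ is not constant and $\|C\|\le1/2$. ∎

## Appendix B: Proof of Lemma 2

Put $s_k=\nabla_2f(x_k,Jh(x_k))$ and $d_k=\nabla_2f(x_k,z_k)-s_k$. Define
$$
\hat z_k=(I-J)z_k,\qquad\hat\mu_k=(I-J)(\mu_k-d_k),\qquad\Delta_k=\|x_{k+1}-x_k\|.
$$
By (5) and Assumption 1, $\|d_k\|\le L_2\|\hat z_k\|$ and $\|s_{k+1}-s_k\|\le L_2(1+L_3)\Delta_k$. From (4),
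$$
\begin{aligned}
\hat z_{k+1}&=W\hat z_k+(I-J)(h(x_{k+1})-h(x_k)),\\
\hat\mu_{k+1}&=W\hat\mu_k-(I-W)d_k+(I-J)(s_{k+1}-s_k).
\end{aligned}
$$
For $w\in[0,1)$, convexity gives
$$
\frac{(wp+(1-w)u)^2}{1-w}\le\frac{p^2}{1-w}-p^2+u^2.
$$
Apply this along each eigenvector of $W$ orthogonal to $\mathbf 1$. With $Q=(I-W)^\dagger$,
$$
\begin{aligned}
\|\hat z_{k+1}\|_Q^2&\le\|\hat z_k\|_Q^2-\|\hat z_k\|^2+L_3^2\delta^{-2}\Delta_k^2,\\
\|\hat\mu_{k+1}\|_Q^2&\le\|\hat\mu_k\|_Q^2-\|\hat\mu_k\|^2+2L_2^2\|\hat z_k\|^2+2L_2^2(1+L_3)^2\delta^{-2}\Delta_k^2 .
\end{aligned}
$$
By (5), $\varepsilon_k=G(x_k,z_k)-G(x_k,Jz_k)+\nabla h(x_k)(I-J)\mu_k$. With $L_4=L_1+L_2L_3$, it follows that
$$
\|\varepsilon_k\|^2\le2L_4^2\|\hat z_k\|^2+2L_3^2\|\hat\mu_k\|^2.
$$

Let $c_z=4L_4^2+16L_2^2L_3^2$, $c_\mu=4L_3^2$ and $Z_k=c_z\|\hat z_k\|_Q^2+c_\mu\|\hat\mu_k\|_Q^2$. The preceding inequalities give
$$
Z_{k+1}\le Z_k-\tfrac12\big(c_z\|\hat z_k\|^2+c_\mu\|\hat\mu_k\|^2\big)-\|\varepsilon_k\|^2+K_1\delta^{-2}\Delta_k^2 .
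$$
Both claims follow from $Q\preceq\delta^{-1}I$. ∎

## Appendix C: Proof of Lemma 3

Drop the index $j$, and let $q=(I-C)\tilde\lambda_k+\beta\xi_k$. Since $C^2\preceq C/2$, we have
$$
(I-C)^2\preceq(I-C)-C/2,\qquad 2\beta|\langle\xi_k,C\tilde\lambda_k\rangle|\le\tfrac14\|B\tilde\lambda_k\|^2+2\beta^2\|\xi_k\|^2.
$$
Hence
$$
\|q\|^2\le\|\tilde\lambda_k\|_{I-C}^2-\tfrac14\|B\tilde\lambda_k\|^2+2\beta\langle\xi_k,\tilde\lambda_k\rangle+3\beta^2\|\xi_k\|^2 .
$$
It remains to prove that $E_{k+1}\le\|q\|^2+\|\tilde y_k\|^2/\gamma-\chi\|B\tilde y_k\|^2$. Put $u=\tilde v_{k+1}-\tilde\lambda_{k+1}$. The projection is firmly nonexpansive, so $\langle u,\tilde\lambda_{k+1}\rangle\ge0$.

*Scheme V.* Expanding $\|\tilde y_{k+1}\|^2$ and $\|q\|^2=\|\tilde v_{k+1}-B\tilde y_k\|^2$ gives the identity used in [7], [8]:
$$
\|\tilde v_{k+1}\|^2-\gamma\|B\tilde v_{k+1}\|^2+\|\tilde y_{k+1}\|^2/\gamma=\|q\|^2+\|\tilde y_k\|^2/\gamma-\|B\tilde y_k\|^2 .
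$$
We have $\|\tilde v_{k+1}\|^2\ge\|\tilde\lambda_{k+1}\|^2+\|u\|^2$. Since $\gamma\le1/2$, also $\gamma\|B\tilde v_{k+1}\|^2\le\|B\tilde\lambda_{k+1}\|^2+\|u\|^2$. So the left side is at least $E_{k+1}$.

*Scheme P.* From $\|\tilde\lambda_{k+1}\|^2\le\langle\tilde\lambda_{k+1},q+B\tilde y_k\rangle$ we obtain
$$
\|\tilde\lambda_{k+1}\|^2-2\langle\tilde\lambda_{k+1},B\tilde y_k\rangle\le\|q\|^2.
$$
Expanding $\|\tilde y_{k+1}\|^2$ then gives
$$
\|\tilde\lambda_{k+1}\|_{I-\gamma C}^2+\|\tilde y_{k+1}\|^2/\gamma\le\|q\|^2+\|\tilde y_k\|^2/\gamma.
$$
The left side is again at least $E_{k+1}$. ∎

## Appendix D: Proof of Lemma 4

Keep the notation $\Delta_k=\|x_{k+1}-x_k\|$. The three-point identity for the Bregman divergence of $f$ yields
$$
2\langle\nabla f(x_k)-\nabla f(x^*),\tilde x_{k+1}\rangle\ge\nu\|\tilde x_{k+1}\|^2+\nu\|\tilde x_k\|^2-L\Delta_k^2 .
$$
Take the inner product of (7) with $2\tilde x_{k+1}/\alpha$, and use $2|\langle\varepsilon_k,\tilde x_{k+1}\rangle|\le\frac\nu4\|\tilde x_{k+1}\|^2+\frac4\nu\|\varepsilon_k\|^2$. This gives
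$$
\frac{\|\tilde x_{k+1}\|^2-\|\tilde x_k\|^2}\alpha\le-\nu\|\tilde x_k\|^2-\frac{3\nu}4\|\tilde x_{k+1}\|^2+\frac4\nu\|\varepsilon_k\|^2+\Big(L-\frac1\alpha\Big)\Delta_k^2-2\langle\xi_k,\tilde\lambda_k\rangle .
$$
Multiply by $\beta$, add (10) for all $j$, and add $5\beta/\nu$ times (9). The terms $\langle\xi_k,\tilde\lambda_k\rangle$ cancel. For $\beta\le\nu/(6a^2)$, there is $c_1>0$ such that
$$
\Phi_{k+1}\le\Phi_k-c_1D_k+\beta\Big(L+\frac{5K_1}{\nu\delta^2}-\frac1\alpha\Big)\Delta_k^2. \tag{21}
$$
If $\alpha\le c_0\delta^2$ and $c_0$ is small, the last term is nonpositive, and the lemma follows.

In the other case of (12), equation (7) and $\|\tilde\lambda_k\|^2\le2\Phi_k$ give
$$
\Delta_k^2\lesssim\alpha^2(\|\tilde x_k\|^2+\|\varepsilon_k\|^2+\Phi_k).
$$
As $\alpha\le c_0\delta$, the first two terms are absorbed by $c_1D_k/2$ when $c_0$ is small. Thus
$$
\Phi_{k+1}\le(1+K_3\alpha^2\beta\delta^{-2})\Phi_k-c_1D_k/2\le(1+K_3c_0/T)\Phi_k-c_1D_k/2 .
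$$
Require also $K_3c_0\le\ln2$. Iterating this inequality gives the first claim, and summing it gives the second. ∎

## Appendix E: Proof of Lemma 5

For each constraint, define
$$
M_j=E_0^j+3\sum_{k<T}\Big(\beta\|\xi_k^j\|\sqrt{E_k^j}+\beta^2\|\xi_k^j\|^2\Big).
$$
By (10) and $\|\tilde\lambda_k^j\|^2\le2E_k^j$, the positive increments of $E_k^j$ sum to at most $M_j-E_0^j$. Lemma 4 gives $\sum_{k<T}\|\xi_k\|^2\lesssim\Phi_0/\beta$ and $\sum_jE_k^j\le2\Phi_0$. Using the Cauchy–Schwarz inequality for the last bound, we obtain
$$
\max_{k\le T}E_k^j\le M_j,\qquad\sum_{k<T}|E_{k+1}^j-E_k^j|\le2M_j,\qquad\sum_jM_j\lesssim\sqrt{\beta T}\,\Phi_0. \tag{22}
$$

By Lemmas 1 and 4, $\sum_{k<T}\|(I-J)\tilde\lambda_k\|^2\lesssim\Phi_0/\delta\le\Phi_0/\beta$. It remains to bound the vector $\theta_k$ with entries $\theta_k^j=\mathbf 1^\top\tilde\lambda_k^j/\sqrt N$, whose norm is $\|J\tilde\lambda_k\|$.

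Let $H=\lceil1/\beta\rceil\le T/2$. For $0\le k\le T-H$, put $\bar\theta_k=H^{-1}\sum_{l=k}^{k+H-1}\theta_l$. By (7) and the bounds above,
$$
\Lambda^\top J\tilde\lambda_l=-(\tilde x_{l+1}-\tilde x_l)/\alpha+u_l,\qquad\text{where }\sum_{l<T}\|u_l\|^2\lesssim\Phi_0/\beta .
$$
Average over $l$, and use Assumption 1-v) and $\alpha H\ge1$. This gives
$$
\sigma\|\bar\theta_k\|\le\|\tilde x_{k+H}\|+\|\tilde x_k\|+\frac1H\sum_{l=k}^{k+H-1}\|u_l\|.
$$
Consequently $\sum_k\|\bar\theta_k\|^2\lesssim\Phi_0/\beta$. We now pass from these time averages to the values $\theta_k$ with $H\le k\le T-H$.

*Constraints with $\lambda_j^*>0$.* Here $\mathbf 1^\top r^j=0$. Summing the entries of $\lambda_{k+1}^j\ge v_{k+1}^j$ gives $\theta_{k+1}^j\ge\theta_k^j-\beta\|\xi_k^j\|$. Comparing $\theta_k^j$ with the preceding and the following block of length $H$ yields
$$
|\theta_k^j|\le|\bar\theta_{k-H}^j|+|\bar\theta_k^j|+\beta\sum_{l=k-H}^{k+H-1}\|\xi_l^j\| .
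$$
Since $\beta H\le2$, the sum of $(\theta_k^j)^2$ over these $j$ and $k$ is $\lesssim\Phi_0/\beta$.

*Constraints with $\lambda_j^*=0$.* Here $0\le\theta_k^j\le\sqrt{2M_j}$, so
$$
\sum_{k=H}^{T-H}(\theta_k^j)^2\le\sqrt{2M_j}\sum_{k=0}^{T-H}\bar\theta_k^j .
$$
The sum over these $j$ is at most
$$
\Big(2\sum_jM_j\Big)^{1/2}\sum_k\|\bar\theta_k\|\lesssim(\beta T)^{1/4}\sqrt{T/\beta}\,\Phi_0=T(\beta T)^{-1/4}\Phi_0 .
$$

The remaining $2H$ indices contribute $\lesssim H\Phi_0$. Since $1/\beta\le T(\beta T)^{-1/4}$, the lemma follows. ∎

## Appendix F: Proof of Lemma 6

The set $Y_{\rm P}$ is a product over the constraints. Fix $j$ and drop it from the notation, except in $M_j$ and $\lambda_j^*$. We construct vectors $p_k\in\mathbb R_+^N$ satisfying
$$
\begin{aligned}
&\text{(a)}\quad\langle p_k,By_k+\beta r\rangle=\|Bp_k\|^2\ge\operatorname{dist}^2(y_k,Y_{\rm P}),\\
&\text{(b)}\quad\|p_k\|\le2\sqrt{\gamma t_{\rm com}E_k},\\
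&\text{(c)}\quad\langle p_k-p_{k+1},\tilde\lambda_{k+1}\rangle\le\gamma\|\tilde\lambda_{k+1}\|^2+\sqrt{2\gamma t_{\rm com}}\,|E_{k+1}-E_k| .
\end{aligned}
$$

*Case $\lambda_j^*=0$.* Let
$$
S_k=\{p\ge0:\ Cp\ge By_k+\beta r\}.
$$
This closed set contains $B^\dagger\tilde y_k+s\mathbf 1$ for large $s$. It is stable under entrywise minima, because the off-diagonal entries of $C$ are nonpositive. Hence the minimizer of $\mathbf 1^\top p$ over $S_k$ is its least element. Call it $p_k$; this is the odometer of [13].

If $p_{k,i}>0$, the $i$-th inequality defining $S_k$ is tight, since otherwise $p_{k,i}$ could be lowered. This gives the equality in (a). The inequality in (a) holds because $y_k-Bp_k\in Y_{\rm P}$.

Since $By^*+\beta r\le0$, we have $\|Bp_k\|^2\le\langle Bp_k,\tilde y_k\rangle$, and thus $\|Bp_k\|\le\sqrt{\gamma E_k}$. Also $\min_ip_{k,i}=0$, because $C\mathbf 1=0$. Lemma 1-i) now gives (b).

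Finally, $By_{k+1}=By_k-\gamma C\lambda_{k+1}$ shows that $p_{k+1}+\gamma\lambda_{k+1}\in S_k$. Hence $p_k-p_{k+1}\le\gamma\lambda_{k+1}$. Taking the inner product with $\tilde\lambda_{k+1}=\lambda_{k+1}\ge0$ gives (c).

*Case $\lambda_j^*>0$.* Now $By_k+\beta r=B\tilde y_k$. Put
$$
p_k=B^\dagger\tilde y_k+\sqrt{\gamma t_{\rm com}E_k/N}\;\mathbf 1 .
$$
The first term has mean zero. By Lemma 1-i), its entries have modulus at most $\sqrt{\gamma t_{\rm com}E_k/N}$. This gives $p_k\ge0$ and (b), while $Bp_k=\tilde y_k$ gives (a). Moreover,
$$
p_k-p_{k+1}=\gamma(I-J)\tilde\lambda_{k+1}+\sqrt{\gamma t_{\rm com}/N}\,\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big)\mathbf 1 .
$$
Property (c) follows from $|\mathbf 1^\top\tilde\lambda_{k+1}|\le\sqrt{2NE_{k+1}}$ and $\sqrt{E_{k+1}}\,|\sqrt{E_k}-\sqrt{E_{k+1}}|\le|E_{k+1}-E_k|$.

*Summation.* In both cases, $\lambda_{k+1}\ge v_{k+1}$ reads
$$
\tilde\lambda_{k+1}\ge(I-C)\tilde\lambda_k+\beta\xi_k+By_k+\beta r.
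$$
Take the inner product with $p_k\ge0$. Using (a) and Young's inequality for $\langle Bp_k,B\tilde\lambda_k\rangle$, we obtain
$$
\begin{aligned}
\tfrac12\|Bp_k\|^2\le{}&\langle p_{k+1},\tilde\lambda_{k+1}\rangle-\langle p_k,\tilde\lambda_k\rangle+\langle p_k-p_{k+1},\tilde\lambda_{k+1}\rangle\\
&+\tfrac12\|B\tilde\lambda_k\|^2+\beta\|p_k\|\|\xi_k\| .
\end{aligned}
$$
Sum over $k<T$. The first two terms on the right telescope. By (a)–(c), (22) and the definition of $M_j$,
$$
\sum_{k<T}\operatorname{dist}^2(y_k,Y_{\rm P})\lesssim\sqrt{\gamma t_{\rm com}}\,M_j+\gamma\sum_{k\le T}\|\tilde\lambda_k\|^2+\sum_{k<T}\|B\tilde\lambda_k\|^2 .
$$
Now sum over $j$, divide by $\gamma$, and apply (22) and Lemma 4. ∎
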